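# Tuned Scalars Are as Good as Learned Weights in LISTA: Exact Simulation at Optimal Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent work on the Learned Iterative Shrinkage-Thresholding Algorithm (LISTA) freezes the weight matrices and tunes only a step size, a momentum factor, a threshold and a support size in each layer. We determine what this restriction costs. Every $K$-layer LISTA network of width $n$ with positive thresholds **coincides exactly**, on any prescribed ball of inputs, with such a scalar-tuned network of depth $O(n^2K)$. This depth is optimal, even for approximation, so the two models need the same number of real parameters up to a constant. The construction is explicit, works for almost every dictionary, and uses only classical step sizes. We also show that a decoder with a Boolean circuit of polynomial size $S$ runs in $O(S+mn)$ scalar-tuned layers, where $m$ is the number of measurements. Finally, one instance-independent schedule recovers all $s$-sparse signals in the standard bounded class, exactly and in finitely many layers, from $m=2s$ generic measurements.

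## 1 Introduction

We consider the recovery of a sparse vector $x^*\in\mathbb R^n$ from

$$b=Ax^*+\varepsilon. \tag{1}$$

The dictionary $A\in\mathbb R^{m\times n}$ has unit-norm columns $a_1,\dots,a_n$, with $2\le m<n$, and $\varepsilon$ is noise.

*Unrolling* turns an iterative solver for (1) into a trainable network. LISTA [11] learns two dense matrices per layer. Its successors learn less and less: one matrix per layer [7], then two scalars per layer around a precomputed matrix (ALISTA [14]). Chen, Liu, Wang and Yin [8] added momentum to ALISTA and argued that tuning hyperparameters is all that LISTA needs.

These simplifications are supported by experiments and by convergence rates for incoherent dictionaries. That evidence leaves open what is lost when the matrices are frozen. Trained matrices can adapt to correlated atoms and structured signals. A scalar treats all coordinates alike, and one would not expect it to carry such information.

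### 1.1 Related Works

Linear convergence of LISTA and ALISTA is proved in [7, 14] for sparsity $s<(1+1/\mu)/2$, where $\mu$ is a coherence parameter. Under the same condition, [8] obtains a better rate with momentum, and superlinear convergence when the parameters may depend on the instance. Scalar tuning is also studied in [1, 3, 15].

The closest results on expressivity concern other architectures. Cuchiero, Larsson and Teichmann [9] show that five scalar controls let a suitable differential equation interpolate any finite data set, but give no bound on depth. Giannou, Rajput and Papailiopoulos [10] reproduce a ReLU network of width $n$ and depth $K$ exactly by tuning the normalization layers of a random network. They tune a scale and a shift for *each neuron*, and draw a new matrix for each layer. Their networks have $O(n^3K)$ parameters in total, or $\tilde O(n^{2.5}K)$ after sparsification. Williams et al. [19] tune one bias per neuron.

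Gradient descent can simulate computation when the program is written into the data or the objective [6, 16, 18]. Here the objective is given in advance, and only the schedule is chosen.

Our proofs borrow several standard devices:

- large offsets and running maxima, from narrow ReLU networks [12];
- sign flips that isolate one coupling, as in spin refocusing [13];
- commutators on occupied registers [4];
- stacks stored in real numbers [17], and radix heaps [2].

### 1.2 Our Contributions

We ask: *can the scalars of the momentum model in [8] do everything that trained matrices do, and how many layers does it take?*

**First**, we compile straight-line programs into schedules, exactly, at a constant number of layers per weight (Theorem 1). **Second**, we deduce that simulating $K$ LISTA layers takes depth $\Theta(n^2K)$ (Theorems 2 and 3). **Third**, we show that schedules of polynomial depth run every efficient decoder (Theorem 4). **Lastly**, we obtain finite termination with parameters shared by all instances, up to the uniqueness limit of sparse recovery (Theorem 5).

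## 2 Assumptions and Preliminaries

**Mathematical Notations:** $e_i$ is a standard basis vector and $W^+$ is a pseudoinverse. The letter $C$ and the notation $O(\cdot)$ stand for absolute constants. Scalar functions act entrywise on vectors. Soft thresholding is $\eta_\theta(t)=\operatorname{sign}(t)\max(|t|-\theta,0)$. Arithmetic is exact.

**LISTA Model:** Starting from $z^{(0)}=0$, with arbitrary matrices and thresholds $\vartheta^{(k)}>0$,

$$z^{(k+1)}=\eta_{\vartheta^{(k)}}\big(W_1^{(k)}z^{(k)}+W_2^{(k)}b\big),\qquad 0\le k<K. \tag{2}$$

**ALISTA with Momentum:** Fix $W\in\mathbb R^{m\times n}$. The model of [8] starts from $x^{(0)}=x^{(-1)}=0$ and iterates

$$x^{(k+1)}=\eta^{p^{(k)}}_{\theta^{(k)}}\Big(x^{(k)}+\gamma^{(k)}W^T(b-Ax^{(k)})+\beta^{(k)}(x^{(k)}-x^{(k-1)})\Big). \tag{3}$$

The operator $\eta^p_\theta$ sets entries of magnitude at most $\theta$ to zero. Any other entry is left unchanged if it is among the $p$ largest in magnitude, and is soft-thresholded otherwise. Thus $p=0$ is soft thresholding, $p=n$ is hard thresholding, and $\theta=0$ is the identity. Ties go to the smaller index. Appendix A.1 shows that, for generic dictionaries, our constructions work with any tie rule.

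A *schedule* of depth $N$ is a list $(\gamma^{(k)},\beta^{(k)},\theta^{(k)},p^{(k)})_{k<N}$ that does not depend on $b$. Put

$$H=W^TA,\qquad u=W^Tb.$$

A schedule is *admissible* if $0\le\gamma^{(k)}\le1/\|H\|_2$ for all $k$. It is *bounded* if, in addition, $|\beta^{(k)}|\le1$ for all $k$.

**Assumption 1.** *$W$ has rank $m$, and $H$ has unit diagonal and no zero entry.*

No incoherence is required. The assumption holds for almost every $A$ with unit-norm columns, for both of the following choices:

- the ISTA matrix $W=A$;
- the ALISTA matrix, whose columns are $(AA^T)^{-1}a_i/\big(a_i^T(AA^T)^{-1}a_i\big)$.

Indeed, in both cases $H_{ij}$ is a rational function on a product of spheres. It equals $1$ at any full-rank $A$ with $a_i=a_j$, so it vanishes only on a null set.

**More Notations:** Inputs range over a ball $\|b\|_2\le R$ with $R\ge1$. Let $h_+=\max_{i,j}|H_{ij}|$, $h_-=\min_{i,j}|H_{ij}|$, and

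$$\kappa_0=\max\{n,\ R,\ \|W\|_2,\ \|W^+\|_2,\ h_+,\ 1/h_-\}.$$

## 3 Methodologies and Theories

We first describe the mechanism and then state the results. All proofs are in the appendices.

### 3.1 Preparation: Momentum Undoes Thresholding

Let $g=u-Hx$. Apply a hard-thresholding layer without momentum, followed by a layer with $\beta=1$ and $\gamma=\theta=0$. The combined effect is

$$x_j\ \mapsto\ \begin{cases}x_j+2\gamma g_j,&|x_j+\gamma g_j|>\theta,\\ -x_j,&\text{otherwise.}\end{cases} \tag{4}$$

The entries erased by the threshold come back with their signs reversed. If only one entry passes the threshold, (4) is an exact coordinate step.

To choose that entry, we add a large known offset, or *address*, to each coordinate. A threshold placed between two addresses then separates the same coordinates for every input.

Now take two opposite coordinate steps on entry $i$, reversing the sign of entry $j$ between them. Everything cancels except the term containing $H_{ij}$. This implements one weight.

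### 3.2 From Weights to Layers: An Exact Compiler

A *program* has registers $y_1,\dots,y_n$, initially zero, and executes $T\ge1$ instructions of the form

$$y_i\leftarrow f\Big(\sum_j c_jy_j+\sum_j d_ju_j\Big). \tag{5}$$

Each instruction has its own $i$, $c$, $d$ and $f$. The function $f$ is nondecreasing, with at most three affine pieces and at most one jump. At a jump, the compiler may choose either one-sided limit as the value.

Let $P$ be the total number of nonzero coefficients $c_j,d_j$, and let $F(b)$ be the final content of the registers. The program is *$\kappa$-bounded* if all coefficients and slopes have magnitude at most $\kappa$, and every $f$ satisfies $|f(t)|\le\kappa(1+|t|)$.

**Theorem 1 (Compilation).** *Suppose Assumption 1 holds. For every program, every $R\ge1$ and every $\delta>0$, there is an admissible schedule of depth $N\le C(n+P+T)$ such that, for all $\|b\|_2\le R$,*

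$$x^{(N)}(b)=\begin{cases}\chi F(\chi b)\ \text{ for some }\chi=\chi(b)\in\{\pm1\},&\|u\|_\infty>\delta,\\ 0,&\|u\|_\infty\le\delta.\end{cases} \tag{6}$$

*If the program is $\kappa$-bounded with $\kappa\ge\max(\kappa_0,1/\delta)$, a bounded schedule achieves (6) with $N\le C(n+P+T\log\kappa)$.*

*If (3) is started from $e_1$ instead of $0$, the same depths suffice for $x^{(N)}(b)=F(b)$ on the whole ball.*

The sign $\chi$ cannot be avoided with a zero start, because (3) is then an odd function of $b$. It has no effect when $F$ is odd.

### 3.3 LISTA without Trained Matrices: The Optimal Depth

**Theorem 2 (Exact simulation).** *Suppose Assumption 1 holds. For every network (2) and every $R\ge1$, there is an admissible schedule of depth $N\le Cn^2K$ such that*

$$x^{(N)}(b)=z^{(K)}(b)\qquad\text{for all }\|b\|_2\le R.$$

*A bounded schedule does the same with $N\le CnK(n+\log\kappa)$. Here $\kappa\ge\kappa_0$ is any bound on the magnitudes of the weights and on the reciprocals of the thresholds in (2).*

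Consequently, on any data distribution with bounded measurements, the best loss of (3) at depth $Cn^2K$ is no larger than that of LISTA at depth $K$. This holds for every loss function, signal model and noise model. If $\kappa\le2^n$, momentum in $[-1,1]$ is enough.

With the start $e_1$, the same proof covers every ReLU network of width $n$ and depth $K$, including biases. The simulating network then has $O(n^2K)$ parameters in total, counting the frozen ones.

Momentum is essential for this efficiency. If $W=A$ and all $\beta^{(k)}=0$, an admissible schedule satisfies $\|x^{(N)}\|_2\le N\|u\|_2/\|H\|_2$. A network (2) with $W_1^{(k)}=2I$ can have outputs of order $2^K$, so simulating it would take exponential depth.

**Theorem 3 (Matching lower bound).** *Let $A,W$ be arbitrary and $K\ge2$. There exist a network (2) with weights in $[0,1]$ and thresholds $1$, a finite set of inputs of norm at most $2$, and $\epsilon>0$ with the following property. Every schedule of depth*

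$$N<\tfrac13(K-1)\lfloor n^2/4\rfloor,$$

*admissible or not, has $\|x^{(N)}(b)-z^{(K)}(b)\|_2\ge\epsilon$ at one of these inputs.*

### 3.4 Beyond LISTA: Every Efficient Decoder

The width of (3) does not limit the memory of the decoders it can run.

Let bits $t_1,\dots,t_q$ represent the number $-R+2R\sum_l t_l2^{-l}$. A *digital decoder* $\mathcal D$ is a circuit of two-input NAND gates that maps $m$ such numbers to $n$ such numbers. Its size $S$ counts gates, input nodes and output nodes.

**Theorem 4.** *Suppose Assumption 1 holds. Let $\mathcal D$ have size $S\le n^c$, where $c$ is a positive integer with $2c\lceil\sqrt n\rceil+5\le n$. For every $\delta>0$ there is an admissible schedule of depth $N\le C(cS+mn)$ with the following property. Whenever $\|b\|_2\le R$ and $\|u\|_\infty>\delta$,*

$$x^{(N)}(b)=\chi\,\mathcal D(\tilde b)$$

*for some $\chi\in\{\pm1\}$ and some representable $\tilde b$ with $\|\tilde b-\chi b\|_\infty\le2^{1-q}R$. On the rest of the ball the output is zero.*

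Every polynomial-time algorithm has circuits of polynomial size. Hence basis pursuit, greedy methods, message passing and neural networks of polynomial size, run in finite precision, can all be written as schedules of polynomial depth. Their worst-case guarantees on sign-symmetric signal classes carry over, with the rounding of $b$ counted as noise and the cutoff $\delta$ as small as desired.

### 3.5 Uniform Parameters: From Linear Convergence to Finite Termination

As in [8], let $\mathcal X(B,\underline B,s,\sigma)$ be the set of pairs $(x^*,\varepsilon)$ such that $\|x^*\|_0\le s$, $\|\varepsilon\|_1\le\sigma$, and $0<\underline B\le|x_i^*|\le B$ on the support of $x^*$.

**Theorem 5.** *Suppose Assumption 1 holds, $2s\le m$, and every $2s$ columns of $A$ are linearly independent. For all $B,\underline B,\sigma$, there is a bounded schedule of finite depth $N$ such that*

$$\|x^{(N)}-x^*\|_2\le C_{A,s}\|\varepsilon\|_2\qquad\text{for all }(x^*,\varepsilon)\in\mathcal X(B,\underline B,s,\sigma),$$

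*where $C_{A,s}$ depends only on $A$ and $s$. In particular, noiseless recovery is exact.*

If some $2s$ columns are dependent, two $s$-sparse signals share their measurements. No method can then succeed for all $B$ and $\underline B$.

At the size $(m,n)=(250,500)$ used in [8], Theorem 5 allows $s=125$. The Welch bound on $\mu$ restricts the theorems of [8] to $s\le11$. Our depth here may be exponential; Theorem 4 gives polynomial depth wherever an efficient decoder exists.

Theorem 5 also shows that superlinear convergence of (3), in the sense of [8], does not require instance-dependent parameters. It is consistent with the linear lower bound of [14], which concerns soft thresholding without momentum and without false positives.

## 4 Conclusions and Discussions

In the momentum model, freezing the matrices costs a factor $\Theta(n^2)$ in depth. It costs only a constant factor in the number of parameters, and nothing in accuracy on bounded inputs. Trained matrices therefore buy speed, while the functions they express remain available to scalar tuning.

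These are results about representation. The schedules vary from layer to layer and are computed from the target decoder. We do not claim that gradient descent finds them, or that the three shared constants of HyperLISTA [8] generate them. The intermediate iterates are large, and we have not analyzed rounding errors in (3) or run experiments. Finding the exact simulation cost under nonnegative momentum remains open.

## References

[1] P. Ablin, T. Moreau, M. Massias, A. Gramfort. Learning step sizes for unfolded sparse coding. *NeurIPS*, 2019.

[2] R. Ahuja, K. Mehlhorn, J. Orlin, R. Tarjan. Faster algorithms for the shortest path problem. *J. ACM* 37, 1990.

[3] F. Behrens, J. Sauder, P. Jung. Neurally augmented ALISTA. *ICLR*, 2021.

[4] M. Ben-Or, R. Cleve. Computing algebraic formulas using a constant number of registers. *SIAM J. Comput.* 21, 1992.

[5] J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

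[6] V. Chatziafratis, T. Roughgarden, J. Wang. On the computational power of online gradient descent. *COLT*, 2019.

[7] X. Chen, J. Liu, Z. Wang, W. Yin. Theoretical linear convergence of unfolded ISTA and its practical weights and thresholds. *NeurIPS*, 2018.

[8] X. Chen, J. Liu, Z. Wang, W. Yin. Hyperparameter tuning is all you need for LISTA. *NeurIPS*, 2021.

[9] C. Cuchiero, M. Larsson, J. Teichmann. Deep neural networks, generic universal interpolation, and controlled ODEs. arXiv:1908.07838.

[10] A. Giannou, S. Rajput, D. Papailiopoulos. The expressive power of tuning only the normalization layers. *COLT*, 2023.

[11] K. Gregor, Y. LeCun. Learning fast approximations of sparse coding. *ICML*, 2010.

[12] B. Hanin, M. Sellke. Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278.

[13] D. Leung, I. Chuang, F. Yamaguchi, Y. Yamamoto. Efficient implementation of coupled logic gates for quantum computation. *Phys. Rev. A* 61, 2000.

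[14] J. Liu, X. Chen, Z. Wang, W. Yin. ALISTA: Analytic weights are as good as learned weights in LISTA. *ICLR*, 2019.

[15] R. Sambharya, B. Stellato. Learning algorithm hyperparameters for fast parametric convex optimization. arXiv:2411.15717.

[16] D. Sharma. Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms. arXiv:2611.41887.

[17] H. Siegelmann, E. Sontag. On the computational power of neural nets. *J. Comput. Syst. Sci.* 50, 1995.

[18] G. Welper. Universality of gradient descent neural network training. arXiv:2007.13664.

[19] E. Williams et al. Expressivity of neural networks with random weights and learned biases. arXiv:2407.00957.

## A Proof of Theorem 1

Fix $\kappa\ge\max(\kappa_0,1/\delta)$ for which the program is $\kappa$-bounded. All step sizes below lie in $[0,\gamma_0]$, where

$$\gamma_0=\frac1{300n^2h_+}\le\frac1{\|H\|_2}.$$

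To treat both depth bounds at once, for $M\ge1$ put $\ell(M)=1$ when momentum is unrestricted, and $\ell(M)=1+\log_2M$ when $|\beta|\le1$.

A *block* is a sequence of layers whose first layer has $\beta=0$. Its output depends only on $b$ and its input $x$, so blocks can be concatenated. Its *cost* is its number of layers.

At any given layer the iterates are bounded over $\|b\|_2\le R$. We write $\theta=\infty$ for a finite threshold larger than every entry that can occur there.

**Step 1: basic blocks.** Take a layer with parameters $(\gamma,0,\theta,p)$, followed by two layers with $\gamma=\theta=0$ and momenta $-c/2$ and $1$. These three layers compute

$$x\mapsto(1-c)\,\eta^p_\theta\big(x+\gamma(u-Hx)\big)+cx.$$

The momenta lie in $[-1,1]$ when $|c|\le2$. We use three cases.

- $\mathrm{Mul}(c,\theta)$ has $p=n$ and $\gamma=0$. It multiplies the entries of magnitude at most $\theta$ by $c$ and fixes the others.
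- $\mathrm{Grad}(\gamma,\theta)$ has $p=n$ and $c=-1$. It is the map (4).
- $\mathrm{Fold}(\theta)$ has $p=0$, $\gamma=0$ and $c=-1$. It negates the entries of magnitude at most $\theta$, and sends any other entry $t$ to $t-2\theta\operatorname{sign}(t)$.

Using $\mathrm{Mul}(c,\infty)$, repeatedly if necessary, we can multiply $x$ by any number of magnitude at most $M$ at cost $O(\ell(M))$.

**Step 2: monotone entrywise maps.**

**Lemma 1.** *Let $\phi$ be odd, continuous, nondecreasing and piecewise linear, with $r$ pieces and slopes at most $M$, where $M\ge1$. Then $x\mapsto\phi(x)$ is computed by a block of cost $O(r+\ell(M))$ in which all step sizes are zero.*

*Proof.* Let $0\le\theta_1<\theta_2$, $a\in[1,3]$ and $\nu=(a-1)/(2a)\in[0,1/3]$. Run the following layers with $p=0$.

| Layer | $\beta$ | $\theta$ | Output |
|---|---|---|---|
| 1 | $0$ | $\infty$ | $v^1=0$ |
| 2 | $-1/2$ | $0$ | $v^2=x/2$ |
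| 3 | $1$ | $\theta_2$ | $v^3=\eta_{\theta_2}(x)$ |
| 4 | $\nu-1$ | $0$ | $v^4=\nu v^3+(1-\nu)v^2$ |
| 5 | $\nu/(1-\nu)$ | $\theta_1/2$ | $v^5=\eta_{\theta_1/2}(v^2)=\eta_{\theta_1}(x)/2$ |
| 6, 7, 8 | $-a/3,\ 1,\ 1$ | $0$ | $v^8=(1-a)v^5+av^4$ |

Multiplying $v^8$ by $4/(a+1)\le2$ gives

$$x-\frac{2(a-1)}{a+1}\big(\eta_{\theta_1}(x)-\eta_{\theta_2}(x)\big).$$

This odd map has slope $(3-a)/(a+1)$ on $[\theta_1,\theta_2]$ and slope $1$ elsewhere on $[0,\infty)$. By the choice of $a$, the first slope can be any number in $[0,1]$.

Apply one such map for each piece of $\phi/M$ on $[0,\infty)$, from the outermost piece to the innermost. For the outermost piece take $\theta_2=\infty$. Each map fixes the pieces inside its interval and translates those outside it, so the composition is $\phi/M$. Finally, multiply by $M$. ∎

**Step 3: addressed registers.** Let $\rho\ge1$ be a bound on $\|u\|_\infty$ and on all register values; it is fixed in Step 4. Define

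$$\Lambda=100n\rho,\qquad \alpha_j=25\rho(5n+1-j).$$

The addresses $\alpha_j$ lie in $[\Lambda+25\rho,\ 1.25\Lambda]$ and are $25\rho$ apart. We store the registers as

$$x_j=\omega_j\alpha_j+y_j, \tag{7}$$

where the signs $\omega_j\in\{\pm1\}$ do not depend on $b$. Three operations preserve this form.

*(E1) $y_i\leftarrow f(y_i)$, for $f$ as in (5) with slopes at most $M$, at cost $O(\ell(M))$.*

Here we allow $|y_i|\le2\rho$ before the operation. Clip the values of $f$ to $[-\rho,\rho]$, which changes no value that occurs. Put

$$\phi(\alpha_i+t)=\alpha_i+\omega_if(\omega_it)\qquad(|t|\le2\rho).$$

On $[0,\infty)$, let $\phi$ be the identity at distance at least $10\rho$ from $\alpha_i$, and linear on the two remaining intervals. Extend it to an odd function. Then $\phi$ is nondecreasing, has $O(1)$ pieces and slopes at most $\max(M,2)$, and performs the operation. If it is continuous, Lemma 1 applies.

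If $\phi$ jumps at $\theta>0$, first apply $\mathrm{Mul}(1/2,\theta)$. Then apply Lemma 1 to the continuous odd map that equals $\phi(2t)$ on $[0,\theta/2)$, equals $\phi(t)$ on $(\theta,\infty)$, and is linear in between. The jump has height at most $2\rho$, so the new piece has slope at most $1$.

*(E2) $y_i\leftarrow-y_i$, or $y\leftarrow-y$, at cost $O(1)$.*

For the first, apply $\mathrm{Mul}(-1,\alpha_i+10\rho)$ and $\mathrm{Mul}(-1,\alpha_i-10\rho)$. For the second, apply $\mathrm{Mul}(-1,\infty)$. The corresponding signs $\omega_j$ are reversed as well.

*(E3) $y_i\leftarrow(1-2\gamma)y_i+\gamma r_i$, for $0\le\gamma\le\gamma_0$, at cost $O(1)$, where*

$$r_i=u_i-\sum_{j\ne i}H_{ij}y_j.$$

Apply $\mathrm{Mul}(1/2,\alpha_i-10\rho)$ and then $\mathrm{Mul}(2,\alpha_i+10\rho)$. This doubles $x_i$ and fixes the other entries. Entry $i$ now has magnitude in $[2\Lambda,2.6\Lambda]$, and the others have magnitude at most $1.3\Lambda$. At this state,

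$$\gamma\|g\|_\infty\le\gamma_0\cdot3nh_+\Lambda=\rho.$$

Hence only entry $i$ passes the threshold in $\mathrm{Grad}(\gamma,1.5\Lambda)$. Apply that block, then $\mathrm{Mul}(-2,1.5\Lambda)$, and then $\mathrm{Mul}(1/2,\infty)$. Every entry $j\ne i$ returns to its original value, while

$$x_i\mapsto(1-2\gamma)x_i+\gamma\Big(u_i-\sum_{j\ne i}H_{ij}x_j\Big).$$

By (7), this is the desired update of $y_i$ plus the constant

$$\zeta=-\gamma\Big(2\omega_i\alpha_i+\sum_{j\ne i}H_{ij}\omega_j\alpha_j\Big),\qquad|\zeta|\le\rho.$$

Subtract $\zeta$ by (E1).

**Step 4: one instruction.** For $|c|\le\gamma_0$, let $G_i(c)$ be the operation $y_i\leftarrow y_i+cr_i$. It costs $O(1)$. For $c\ge0$, divide $y_i$ by $1-2c$ and apply (E3) with $\gamma=c$. For $c<0$, negate $y_i$ before and after $G_i(|c|)$.

Reading from left to right, we obtain two exact identities:

$$G_i(c),\ \text{negate }y_j,\ G_i(-c),\ \text{negate }y_j:\qquad y_i\leftarrow y_i-2cH_{ij}y_j\quad(j\ne i),$$

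$$G_i(c),\ \text{negate }y,\ G_i(-c),\ \text{negate }y:\qquad y_i\leftarrow y_i+2cu_i.$$

For $j\ne i$, the four operations

$$y_j\leftarrow y_j+cu_j,\quad y_i\leftarrow y_i+c'y_j,\quad y_j\leftarrow y_j-cu_j,\quad y_i\leftarrow y_i-c'y_j$$

add $cc'u_j$ to $y_i$ and restore $y_j$. So, whenever $|c|\le\gamma_0^2h_-$, we can add $cy_j$ (for $j\ne i$) or $cu_j$ (for any $j$) to $y_i$ at cost $O(1)$.

Let $\tau=\gamma_0^2h_-/\kappa$, so that $1/\tau\le\kappa^{O(1)}$. To execute (5):

1. Replace $y_i$ by $\tau c_iy_i$, using (E1) and (E2).
2. Add the remaining nonzero terms $\tau c_jy_j$ and $\tau d_ju_j$ one at a time.
3. Replace $y_i$ by $f(y_i/\tau)$, using (E1).

The whole program costs $O(P+T\ell(\kappa))$.

This sequence of register operations does not depend on $\rho$. During one instruction, the quantity $\max(1,\|y\|_\infty,\|u\|_\infty)$ grows by a factor of at most $\kappa^{O(1)}$. Since $\|u\|_\infty\le\kappa^2$, we may take $\rho=\kappa^{O(T)}$.

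**Step 5: creating the addresses.** We use two more blocks.

*Select* applies $\eta^1_{1/2}$ twice. It sends a nonzero vector in $\{0,\pm1\}^n$ to $\pm e_i$, where $i$ is its first nonzero index. It fixes $0$.

*Spread* first multiplies by $M=3\kappa^3$. It then applies a layer with $\gamma=\gamma_0$, $\beta=0$, $p=n$ and $\theta=\gamma_0Mh_-/2$. Finally it applies the odd map equal to $\min(t/\theta,1)$ for $t\ge0$.

Every entry of $M(I-\gamma_0H)e_i$ has magnitude at least $2\theta$, while $\gamma_0\|u\|_\infty\le2\theta/3$. Therefore Spread fixes $0$ and sends $\pm e_i$ to

$$\pm\operatorname{sign}\big((I-\gamma_0H)e_i\big)\in\{\pm1\}^n.$$

The network begins with the layer $x=\eta^n_{\gamma_0\delta}(\gamma_0u)$, followed by the odd map equal to $\min(t/(\gamma_0\delta),1)$ for $t\ge0$. The result lies in $\{0,\pm1\}^n$, and it is zero exactly when $\|u\|_\infty\le\delta$.

Suppose it is nonzero. Apply Select, Spread and Select. The result is $\chi e_1$ for some sign $\chi=\chi(b)$. One more Spread gives $\chi\omega$, where $\omega=\operatorname{sign}((I-\gamma_0H)e_1)$ does not depend on $b$.

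Now apply $\eta^p_{1/(5n)}$ for $p=1,\dots,n-1$. By induction, the $p$ selected indices are $1,\dots,p$. Entry $j$ is thus shrunk $j-1$ times and ends with magnitude $(5n+1-j)/(5n)$. Multiplying by $125n\rho$ gives

$$x_j=\chi\omega_j\alpha_j.$$

This step costs $O(n+\ell(\kappa)+\ell(\rho))$, which is $O(n+T\ell(\kappa))$.

**Step 6: removing the addresses.** Suppose first that $\chi=1$. Step 5 produces (7) with $y=0$, and Step 4 then produces $y=F(b)$.

Negate the registers of even index. Then apply $\mathrm{Fold}(\alpha_n/2)$ once and $\mathrm{Fold}(25\rho/2)$ another $n-1$ times. Each fold subtracts the smallest remaining address from all remaining addresses, and negates the entries whose address is already gone. The folds negate entry $j$ exactly $j-1$ times, so the output is $F(b)$. This costs $O(n)$.

All layers after Step 5 commute with $(x,b)\mapsto(-x,-b)$. Hence for $\chi=-1$ the output is $-F(-b)$.

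If $\|u\|_\infty\le\delta$, the state after Step 5 is zero. The only later layers with $\gamma\ne0$ have threshold $1.5\Lambda>\gamma_0\|u\|_\infty$, so the state stays zero. This proves (6).

The total cost is $O(n+P+T\ell(\kappa))$, which gives both depth bounds. With the start $e_1$, begin at the second Spread; then $\chi=1$ for every input. ∎

### A.1 Other Tie Rules

Suppose $|H_{ij}|\ne|H_{kl}|$ whenever $\{i,j\}$ and $\{k,l\}$ are different two-element sets. Then Theorem 1 holds for any tie rule, provided $\kappa$ also bounds the reciprocal gaps between distinct values of $|H_{ij}|$.

This condition holds for almost every $A$, for both matrices $W$ of Section 2. To see that $H_{ij}^2-H_{kl}^2$ is not identically zero, take a full-rank $A$ whose columns are standard basis vectors, with $a_i=a_j$ and $a_k\ne a_l$.

Only Step 5 changes. The first Select still returns some $\pm e_i$. Multiply by a large $M=\kappa^{O(1)}$ and take a gradient step of size $\gamma_0$. Entry $j\ne i$ now has magnitude close to $\gamma_0M|H_{ji}|$, and entry $i$ is larger than all of these.

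For a chosen index $r$, mark the at most $2n$ values $\gamma_0M|H_{jk}|$ with $j\ne k$ and $r\in\{j,k\}$. Use Lemma 1, with $O(n)$ pieces, to send small neighborhoods of the possible magnitudes to constants:

- zero goes to zero, and all unmarked magnitudes go to even integers;
- the values of the pair $\{1,2\}$, if marked, go to odd integers;
- the other marked values go to numbers congruent to $3/4$ modulo $2$.

Then $2n$ applications of $\mathrm{Fold}(1)$ reduce all magnitudes modulo $2$. If $i\ne r$, only entry $r$ remains. If $i=r=1$, entry $2$ is the unique largest. Apply Select, and then the odd map equal to $\min(2t,1)$ for $t\ge0$.

Running this procedure with $r=1$ gives $\pm e_1$ or $\pm e_2$. Running it again with $r=3$ gives $\chi e_3$.

One more multiplication and gradient step produce $n$ separated magnitudes, with signs known up to $\chi$. Lemma 1 maps them onto the addresses, after the registers are renumbered in the appropriate order. Each of these procedures sends the zero state to zero, and the cost has the same order as before.

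## B Proof of Theorem 2

We write one layer of (2) as an in-place program.

Gaussian elimination with partial pivoting gives $W_1^{(k)}=\Pi LU$, even when the matrix is singular. Here $\Pi$ is a permutation matrix, $L$ is lower triangular with entries of magnitude at most $1$, and $U$ is upper triangular with entries of magnitude at most $2^n\kappa$.

Apply $U$ row by row from the top, and then $L$ row by row from the bottom. Apply $\Pi$ as at most $n$ swaps, each of which is

$$y_i\leftarrow y_i+y_j,\qquad y_j\leftarrow y_i-y_j,\qquad y_i\leftarrow y_i-y_j.$$

Since $W$ has rank $m$, we have $b=(W^T)^+u$. The layer is completed by

$$y_i\leftarrow\eta_{\vartheta^{(k)}}\Big(y_i+\big(W_2^{(k)}(W^T)^+u\big)_i\Big),\qquad i=1,\dots,n.$$

The resulting program has $T=O(nK)$ and $P=O(n^2K)$. It is $2^n\kappa^4$-bounded, and it computes the odd function $F=z^{(K)}$.

Take $\delta=\kappa^{-4}$. If $\|u\|_\infty\le\delta$, then for every $k$,

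$$\|W_2^{(k)}b\|_\infty\le\kappa\sqrt{mn}\,\|W^+\|_2\,\delta\le1/\kappa\le\vartheta^{(k)}.$$

Thus $F(b)=0$ for these inputs, and both cases of (6) equal $F(b)$. Theorem 1 gives the two depth bounds. ∎

## C Proof of Theorem 3

**Step 1: a large family of LISTA networks.** Split the coordinates into sets $I$ and $J$ of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Put $Q=(K-1)|I|$. Let $\tau_{k,i}$, for $1\le k<K$ and $i\in I$, enumerate the points $1+l/Q$ with $0\le l<Q$.

For matrices $V^{(1)},\dots,V^{(K-1)}\in[0,1]^{J\times I}$, and with $V^{(0)}=0$, consider the network

$$z_i^{(k)}=\eta_1(b_1/\tau_{k,i})\quad(i\in I,\ 1\le k<K),\qquad z_I^{(K)}=0,$$

$$z_J^{(k+1)}=\eta_1\big(z_J^{(k)}+V^{(k)}z_I^{(k)}+b_1\mathbf 1\big)\quad(0\le k<K).$$

For $b=te_1$ with $t\ge1$, every argument in the last line is at least $1$. Hence

$$z_J^{(K)}=K(t-1)\mathbf 1+\sum_{k=1}^{K-1}\sum_{i\in I}V^{(k)}_{:,i}\max(t/\tau_{k,i}-1,\,0).$$

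Evaluate at $t=1+l/Q$ for $l=1,\dots,Q$. The values of the $Q$ hinge functions at these points form a triangular matrix with nonzero diagonal. The list of outputs is therefore an injective affine function of the matrices $V^{(k)}$. It ranges over a set of dimension

$$D=Q|J|=(K-1)\lfloor n^2/4\rfloor.$$

**Step 2: counting dimensions.** Fix $N$ and the integers $p^{(k)}$. The outputs of (3) on these $Q$ inputs form a semialgebraic function of $3N$ real parameters.

Semialgebraic maps do not increase dimension, and a semialgebraic set has the same dimension as its closure [5, Theorem 2.8.8 and Proposition 2.8.2]. There are finitely many choices of $N<D/3$ and of the $p^{(k)}$. So the closure of the set of all attainable output lists has dimension less than $D$.

Some network from Step 1 has its output list outside this closed set, and hence at positive distance from it. ∎

## D Proof of Theorem 4

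By Theorem 1, it suffices to give a program with $P+T=O(cS+mn)$ that rounds $b$ and evaluates $\mathcal D$.

**Step 1: stacks and gates.** Store a stack of bits $t_1,\dots,t_h$, with $t_1$ on top, as $y=\sum_lt_l2^{-l}$. Its height $h$ will always be known when the program is written. Its top bit is

$$\operatorname{top}(y)=\mathbb 1[y>\tau],\qquad\tau=\tfrac12-2^{-h-1},$$

and $y$ never equals $\tau$. With a bit register $t$, a push is $y\leftarrow(y+t)/2$. A pop is $t\leftarrow\operatorname{top}(y)$ followed by $y\leftarrow2y-t$. A NAND gate is $t\leftarrow\min(2-t'-t'',1)$. All of these have the form (5).

To read $b_i$, set $v\leftarrow(b_i+R)/(2R)$, which takes at most $n$ coefficients. Then repeat $q$ times

$$t\leftarrow\mathbb 1[v>1/2],\qquad v\leftarrow2v-t.$$

With either value at the jump, $v$ stays in $[0,1]$. The extracted bits therefore represent $b_i$ to within $2^{1-q}R$.

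**Step 2: routing the wires.** Number the nodes $0,\dots,S-1$ in topological order, with the inputs first, in reading order, and the outputs last. Write these numbers with $2c$ digits in base $\lceil\sqrt n\rceil$. Reserve one stack for each pair consisting of a digit position and a digit value. Five more registers hold $t,t',t'',v$ and an output stack.

When node $k$ has been evaluated, store one copy of its bit for each outgoing wire. We maintain the following invariant: a bit destined for a node $k'>k$ lies in stack $(l,a)$, where $l$ is the highest position at which $k'$ and $k$ differ, and $a$ is the digit of $k'$ at that position.

On passing from $k$ to $k+1$, let $l$ be the highest position that changes, and let $a$ be its new digit. All lower digits of $k$ are maximal, so the stacks at lower positions are empty. Only the bits in stack $(l,a)$ need to move. Pop each of them. If its destination is $k+1$, place it in $t'$ or $t''$. Otherwise push it onto the stack that the invariant now requires, which has a lower position.

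The destinations and the order of the bits in each stack depend only on the circuit, so this is a straight-line program. There are at most $2S$ wires, and each bit is pushed at most $2c$ times. The total is $O(cS)$ instructions, each with $O(1)$ coefficients.

**Step 3: writing the output.** Let register $1$ be the output stack. Order the output nodes so that the bits of coordinate $1$ are pushed first, least significant bit first. The other coordinates follow, each with its most significant bit first. After the last node, set all other registers to zero.

It remains to distribute the bits without a spare register. For $j\ne i$, the following instructions add $a\operatorname{top}(y_i)$ to $y_j$ and restore $y_i$:

$$y_j\leftarrow y_j-ay_i,\qquad y_i\leftarrow y_i+\operatorname{top}(y_i),\qquad y_j\leftarrow y_j+ay_i,$$

$$y_i\leftarrow\min(y_i,\tau)+\max(y_i-\tau-1,\,0).$$

We can therefore move the top bit of stack $i$ onto stack $j$ with $O(1)$ instructions:

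$$y_j\leftarrow\tfrac12y_j+\tfrac12\operatorname{top}(y_i),\qquad y_i\leftarrow2y_i-\operatorname{top}(y_j).$$

After $(n-1)q\le S$ such moves, each register holds its own $q$ output bits, with the most significant on top. Finish with $y_i\leftarrow-R+2Ry_i$ for each $i$. ∎

## E Proof of Theorem 5

**Step 1: a piecewise linear decoder.** By the hypothesis on $A$, there is $\Gamma$ such that $\|v\|_\infty\le\Gamma\|Av\|_\infty$ for all $2s$-sparse $v$.

For each index set $J$ of size $s$, let $v^J(b)\in\mathbb R^n$ be the least-squares solution supported on $J$. It is linear in $b$. Put

$$g_J(b)=\Gamma\|Av^J(b)-b\|_\infty,\qquad F_i(b)=\max_J\big(v^J_i(b)-g_J(b)\big)\quad(i<n),$$

$$F_n(b)=a_n^Tb-\sum_{i<n}a_n^Ta_i\,F_i(b).$$

Let $x$ be $s$-sparse and $b=Ax$. Then $v_i^J(b)-x_i\le g_J(b)$ for every $J$, with equality when $J$ contains the support of $x$. Hence $F(Ax)=x$. Moreover, $F$ is Lipschitz, with a constant that depends only on $A$ and $s$.

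**Step 2: a program for $F$.** The functions $\bar g=\sum_Jg_J$ and

$$F_i+\bar g=\max_J\Big(v_i^J+\sum_{J'\ne J}g_{J'}\Big)\qquad(i<n)$$

are maxima of finitely many linear forms in $b$. Such a maximum can be computed in one register. Load the first form, and for each further form $\lambda$ execute

$$y\leftarrow\max(y-\lambda(b),0),\qquad y\leftarrow y+\lambda(b).$$

Compute $\bar g$ in register $n$ and $F_i+\bar g$ in register $i$ for each $i<n$. Subtract register $n$ from the others, and then overwrite it with $F_n$.

**Step 3: the error bound.** Choose $R$ to cover all measurements arising from $\mathcal X(B,\underline B,s,\sigma)$. Choose $\delta$ so that $\|u\|_\infty\le\delta$ implies $\Gamma\|b\|_2\le\underline B/2$. Apply Theorem 1.

If $\|u\|_\infty>\delta$, the output is $\chi F(\chi b)$, while $\chi F(\chi Ax^*)=x^*$. The error is at most $\operatorname{Lip}(F)\|\varepsilon\|_2$.

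Otherwise the output is zero, and

$$\|x^*\|_\infty\le\Gamma\|Ax^*\|_\infty\le\underline B/2+\Gamma\|\varepsilon\|_2.$$

Either $x^*=0$ or $\|x^*\|_\infty\ge\underline B$. In both cases $\|x^*\|_\infty\le2\Gamma\|\varepsilon\|_2$, so the error is at most $2\sqrt s\,\Gamma\|\varepsilon\|_2$. ∎
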